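# The Price of Averaging Q-Functions in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many model-free approaches to Bayesian reinforcement learning act greedily on a posterior average of state-action $Q$-functions. Averaging the optimal $Q$-functions of the individual environments is known to be Bayes-suboptimal. We determine what the *best* choice of functions can achieve. We construct a prior over $K$ environments in which the Bayes-optimal return is $1$ but every posterior-averaged critic, however it is trained, earns $O(1/K)$. Up to a constant, this is what an agent earns by guessing the environment and never learning. More generally, an ensemble of $d$ $Q$-functions, weighted by any inference procedure with unlimited memory, earns a $\Theta(\min\{1,\log(2d)/K\})$ fraction of the Bayes-optimal return in the worst case over tasks whose optimal return is at least $1/2$. For small $\epsilon$, the ensemble size necessary and sufficient for $\epsilon$-Bayes-optimality is $(1/\epsilon)^{\Theta(K)}$, with no dependence on the horizon or on the numbers of states and actions.

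## 1 Introduction

A reinforcement learning (RL) agent rarely knows which Markov decision process (MDP) it faces. Bayesian RL (BRL) describes this ignorance by a prior over a context $\phi$ that indexes the MDP, and asks for the policy with the largest expected return under the prior. This Bayes-optimal policy depends jointly on the state and the posterior. Model-free methods often separate the two: they learn a contextual critic $Q(s,a,\phi)$, or an ensemble of $Q$-functions, and use inference only to decide how these functions are weighted (Osband et al., 2018; Fellows et al., 2021).

Fellows et al. (2024) call the posterior-averaging approach QBRL. They use the tiger problem to show that a posterior mixture of the contexts' optimal policies can be Bayes-suboptimal, and they propose a recurrent $Q$-network instead. Their example does not say whether the fault lies in the functions being averaged or in averaging itself. In fact, a different contextual critic solves the tiger problem exactly (Section 2.3). We therefore ask: I) How much can the best contextual critic lose? II) How much is recovered by higher posterior moments, larger ensembles or other inference procedures? and III) Must the ensemble grow with the horizon?

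In answer to Question I, the best critic earns a $\Theta(1/K)$ fraction of the Bayes-optimal return in the worst case, where $K$ is the number of contexts. In answer to Question II, one task holds all critics using $k$ posterior moments, and all ensembles of size $2^k$, to a return of $O(k/K)$. Any constant fraction of the optimum thus requires exponentially many $Q$-functions. In answer to Question III, we construct an $\epsilon$-Bayes-optimal ensemble of size $(64/\epsilon)^{6K}$ for every task and horizon. This makes our lower bounds for ensembles tight.

## 2 Preliminaries

### 2.1 Contextual and Bayesian RL

A contextual MDP (CMDP) has finite state and action sets $\mathcal S$ and $\mathcal A$, an initial state $s_0$, a finite horizon $H$, and a prior $P_\Phi$ on a set $\Phi$ of $K$ contexts. The context $\phi$ is drawn once and is hidden. After action $a_t$, the agent observes $o_t=(r_t,s_{t+1})\sim p(\cdot\mid s_t,a_t,\phi)$, a finitely supported distribution. The state includes the timestep, so any discount factor can be absorbed into the rewards. Rewards are nonnegative and sum to at most $1$ along every feasible history.

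We write $h_t$ for the history up to $s_t$, $h_t\setminus s_t$ for that history without its last state, and $\mu_t$ or $\mu_{h_t}$ for the posterior. A policy $\pi$ has expected return $J^\pi(\phi)$ in context $\phi$ and Bayesian return $J^\pi=\mathbb E_{\phi\sim P_\Phi}[J^\pi(\phi)]$. We fix a deterministic Bayes-optimal policy $\pi^\star$ and write $J^\star$ for its return. Finally, $[n]=\{1,\dots,n\}$.

### 2.2 Averaging Policies

**Definition 2.1.** A *contextual policy of order $k$* has an arbitrary critic $Q:\mathcal S\times\mathcal A\times\Phi^k\to\mathbb R$ and plays
$$a_t=\arg\max_a\ \mathbb E_{\phi_1,\dots,\phi_k\overset{\rm iid}{\sim}\mu_t}\big[Q(s_t,a,\phi_1,\dots,\phi_k)\big].$$
We denote this class by $\Pi^k_{\rm Ctx}$.

**Definition 2.2.** An *ensemble policy of size $d$* has arbitrary heads $Q_1,\dots,Q_d:\mathcal S\times\mathcal A\to\mathbb R$ and an arbitrary weight map $w$, and plays
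$$a_t=\arg\max_a\ \sum_{i=1}^d w_{t,i}\,Q_i(s_t,a),\qquad w_t=w(h_t\setminus s_t,\mu_t)\in\mathbb R^d.$$
We denote this class by $\Pi^d_{\rm Ens}$.

Ties go to the first action in a fixed order. Critics, heads and weight maps may be tailored to the CMDP. They may also depend on a random seed that is independent of the environment. Some value of the seed always does at least as well as the average, so seeds do not change the best return in either class.

Order $1$ contains QBRL with any critic, and order $2$ allows posterior variance bonuses. With two actions, order $1$ also contains every posterior mixture of contextual policies, which is the class $\Pi_{\rm QBRL}$ of Fellows et al. (2024). To see this, set $Q(s,1,\phi)=\pi(1\mid s,\phi)$ and let $Q(s,0,\phi)$ be a uniform seed in $[0,1]$, drawn independently for each $s$.

Ensemble weights may use the entire past. The only restriction is that the newest state affects them through what it reveals about the context. The class therefore covers tempered posteriors, posterior samples held over time, successor features with an inferred task vector (Barreto et al., 2017), and controllers with $d$ memory states. It does not cover agents that retrain their heads without restriction during the episode.

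### 2.3 Related Work

Averaging the optimal contextual $Q$-functions is the QMDP rule of Littman et al. (1995), whose known weakness is that it does not value information. Tan and Xu (2026) study settings in which it is nonetheless optimal.

The closest result to ours is Corollary 3.6 of Fellows et al. (2024), which concerns one policy in the tiger problem. Their Theorem 3.5 identifies that policy as the best member of $\Pi_{\rm QBRL}$. This cannot hold as stated, because the always-listen policy belongs to $\Pi_{\rm QBRL}$ and beats it in their own example. Nor does the tiger problem limit $\Pi^1_{\rm Ctx}$. Opening a door reveals the context, so its value is affine in the belief, whilst the optimal value is convex. Each door is thus optimal on an end interval of beliefs and listening is optimal between them. Three affine functions reproduce this rule.

Other work bounds *memory*. Van der Vegt et al. (2023) give $2n$ environments in which winning with probability one needs $2^n$ memory states, and Kutay et al. (2026) give memory-performance bounds for partially observable MDPs. Like van der Vegt et al., we reveal a set of contexts and later ask for it. Our bound, however, holds with unlimited memory and excludes every constant fraction of the optimum, at the cost of a larger state space. Janz et al. (2026) prove a linear lower bound on ensemble size for a particular linear bandit algorithm.

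On the positive side, rounding the belief to a grid, as in Lovejoy (1991), incurs an error at every step and gives ensembles of size $(H/\epsilon)^{O(K)}$. Approximations for multi-environment MDPs have sizes that depend on the model (Raskin and Sankur, 2014; Chatterjee et al., 2025; Bordais and Raskin, 2026). We know of no earlier bound on ensemble size in terms of $K$ and $\epsilon$ alone.

Our proofs borrow four tools: the counting of low-rank sign matrices (Alon et al., 1985), set systems with small intersections (Nisan and Wigderson, 1994), the replacement of a policy by a Markov policy with the same marginals (Derman and Strauch, 1966), and randomised telescoping sums (Rhee and Glynn, 2015).

## 3 Analysis of Averaging Policies

*All proofs are in Appendix A.*

### 3.1 Averaging Can Be No Better than Guessing

**Theorem 3.1.** *There is an absolute constant $c_0$ with the following property. For all $K\ge2$ and $k\ge1$, there is a CMDP with $K$ contexts, a uniform prior and two actions in which $J^\star=1$ and*
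$$J^\pi\le \frac{c_0k}{K}\qquad\text{for all }\pi\in\Pi^k_{\rm Ctx}\cup\Pi^{2^k}_{\rm Ens}.$$
*Every posterior in this CMDP is uniform on its support. Both $H$ and $\log|\mathcal S|$ are at most $k\,\mathrm{polylog}(K)$.*

The task shows the agent the label of a set of contexts that excludes the true one. The state then forgets this label one digit at a time. After each digit is forgotten, the agent must answer a random binary question about it, and then name a label consistent with its answer and with the remaining digits. It fails if the named set contains the true context.

A Bayes-optimal agent always names the original label. An averaging agent answers a quarter of the questions wrongly, and each wrong answer forces it to name a set it has not named before. One weak hint thus creates many separate risks. By repeating this, we eliminate all but $O(k)$ contexts in expectation, whilst the hints themselves raise the posterior of a context by only a constant factor.

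The hints are free, so this failure is distinct from QMDP's neglect of information. For $k=1$ the task has quasi-polynomial size. Its size must grow with $d$, because $|\mathcal S||\mathcal A|$ indicator heads, weighted by the Bayes-optimal $Q$-values at the current posterior, are always Bayes-optimal.

The next result shows that the bound for contextual policies cannot be improved. We call a CMDP *eliminative* if every posterior is the prior conditioned on a subset of $\Phi$. The CMDP in Theorem 3.1 is eliminative.

**Proposition 3.2.** *In every CMDP, some policy in $\Pi^1_{\rm Ctx}\cap\Pi^1_{\rm Ens}$ earns at least $J^\star/K$. In every eliminative CMDP and for every $k\le K$, some policy in $\Pi^k_{\rm Ctx}$ earns at least $kJ^\star/K$.*

The worst-case ratio is therefore $\Theta(1/K)$ for every fixed order, and $\Theta(k/K)$ for all $k\le K$ in eliminative CMDPs.

### 3.2 The Cost of Accuracy

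When near-optimality is required, a single question already forces a large ensemble.

**Theorem 3.3.** *For every even $K\ge2$ and $0<\epsilon\le1/16$, there is a CMDP with $K$ contexts and two actions in which every $\pi\in\Pi^d_{\rm Ens}$ with $J^\pi\ge J^\star-\epsilon$ has $d>(137\epsilon)^{-K/4}/128$.*

## 4 A Horizon-Free Ensemble

In Theorem 3.1, small losses accumulate over many steps. One might therefore expect a long enough task to defeat any ensemble of fixed size, even with few contexts. This does not happen.

**Theorem 4.1.** *For every CMDP with $K$ contexts and every $\epsilon\in(0,1)$, there is an ensemble policy of size at most $(64/\epsilon)^{6K}$ with $J^\pi\ge J^\star-\epsilon$.*

The construction makes two approximations, and pays for each only once. It discards contexts whose posterior becomes small, and it perturbs the prior at the start of the episode. Everything else is exact. At each step the agent resamples a fictitious history, conditional on its state and perturbed belief, and acts as $\pi^\star$ would after that history. Resampling preserves the expected reward at every timestep, and the perturbation makes the action probabilities smooth in the belief. We then write these probabilities as an exact mixture of greedy rules with few heads.

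**Corollary 4.2.** *The following hold for all $K\ge2$, with absolute constants.*

1. *Over CMDPs with $K$ contexts and $J^\star\ge1/2$,*
$$\inf_{\rm CMDP}\ \max_{\pi\in\Pi^d_{\rm Ens}}\frac{J^\pi}{J^\star}=\Theta\!\left(\min\Big\{1,\frac{\log(2d)}{K}\Big\}\right).$$
2. *For $\epsilon$ below an absolute constant, the least $d$ that permits $\epsilon$-Bayes-optimality in every CMDP with at most $K$ contexts satisfies $\log d=\Theta(K\log(1/\epsilon))$.*

## 5 Conclusions

The worst-case failure of QBRL comes from averaging itself, so no change of training target can repair it. Doubling an ensemble is worth only a constant number of additional contexts, and this rate is attainable at every horizon. Our results support the use of critics that combine state and history nonlinearly, as proposed by Fellows et al. (2024).

These results concern representation. We have not optimised $c_0$, which is large, and Theorem 4.1 gives no efficient way to compute the heads. For growing $k$, we leave open whether contextual policies of order $k$ attain a ratio of $\Omega(k/K)$ outside eliminative CMDPs.

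## A Proofs

### A.1 Hard Questions and Nearly Disjoint Sets

We use the following theorem of Warren (1968). If $n$ real polynomials in $l\le n$ variables have degree at most $g$, then their vector of signs takes at most $(4egn/l)^l$ values in $\{-1,1\}^n$.

**Lemma A.1.** *Let $D\ge1$ and $N\ge128D$. There is a matrix $M\in\{0,1\}^{N\times N}$ such that, for all vectors $u_x,v_\rho\in\mathbb R^D$ with $x,\rho\in[N]$, we have $M(x,\rho)\ne\mathbb 1[\langle u_x,v_\rho\rangle>0]$ for at least a quarter of the pairs $(x,\rho)$.*

*Proof.* Scale the $u_x$ so that every positive inner product exceeds $1$. The matrix $\mathbb 1[\langle u_x,v_\rho\rangle>0]$ is then determined by the nonzero signs of the $N^2$ quadratics $\langle u_x,v_\rho\rangle-1$ in $2ND$ variables. By Warren's theorem, there are at most $(4eN/D)^{2ND}$ such matrices. By Hoeffding's inequality, a uniformly random $M$ differs from a given matrix in fewer than $N^2/4$ entries with probability at most $e^{-N^2/8}$. The union bound is below $1$ because $16\ln(4e\lambda)<\lambda$ for $\lambda=N/D\ge128$. ∎

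**Lemma A.2.** *Let $q\ge16$ be a power of two, and put $W=kq^5$, $N=q^{8k}$ and $T=q/2$. There are sets $F_y\subset[W]$ of size $W/q$, indexed by $y\in[N]^T$, such that any $X\le T$ of them with distinct indices cover at least $XW/(2q)$ points.*

*Proof.* Split $[W]$ into blocks of size $q$, and let each set contain an independent uniform point from each block. The size of a pairwise intersection is binomial with mean $W/q^2=kq^3$. It exceeds twice its mean with probability at most $e^{-kq^3/3}$. There are fewer than $N^{2T}=e^{8kq\ln q}\le e^{kq^3/3}$ pairs, so in some outcome every intersection has size at most $2W/q^2$. Then $X\le q/2$ sets cover at least $XW/q-X^2W/q^2\ge XW/(2q)$ points. ∎

### A.2 Proof of Theorem 3.1

Both policy classes grow with $k$, so at the cost of doubling $c_0$ we may assume that $k$ is a power of two.

**The CMDP.** There are $L=\lceil32\ln K\rceil$ rounds, played in the order $j=L,L-1,\dots,1$. Round $j$ uses $q=q_j$, the least power of two that is at least $16j^2$. Take $W,N,T$ and $(F_y)$ from Lemma A.2. Take $M$ from Lemma A.1 with $D=q^{6k}$, which is allowed since $N/D\ge256$.

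We also need hash functions $\chi:\Phi\to[W]$. Embed $\Phi$ in the smallest binary field with at least $\max\{K,W\}$ elements, apply an affine map, and keep the first $\log_2W$ bits. When the affine map is uniformly random, the values $\chi(\phi)$ are uniform and pairwise independent.

A round begins in a blank state. The next state displays a *hint* $(\chi,z)$ with $z\in[N]^T$, drawn uniformly conditional on $\chi(\phi)\notin F_z$. The conditioning event has probability $1-1/q$ for every $\phi$. Stages $i=1,\dots,T$ follow.

1. *Question.* The state consists of the timestep, $\chi$, the digits $z_{i+1},\dots,z_T$, and a fresh uniform $\rho_i\in[N]$. The agent's action is its answer $b_i\in\{0,1\}$.
2. *Name.* The agent spells digits $y_1,\dots,y_i$ in binary. During this, the state retains the question state, the answer and the bits spelled so far. The resulting name is $y^{(i)}=(y_1,\dots,y_i,z_{i+1},\dots,z_T)$. It is *valid* if $M(y_i,\rho_i)=b_i$.
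3. *Check.* If the name is invalid or $\chi(\phi)\in F_{y^{(i)}}$, the agent fails and receives no reward for the rest of the episode. Otherwise it moves to the next question or round.

Passing the last check pays $1$, and all other rewards are $0$. Answering $M(z_i,\rho_i)$ and naming $z$ always succeeds, so $J^\star=1$. Each transition has the same probability in all contexts in which it is possible, so posteriors are uniform on their supports. We have $\log|\mathcal S|=O(\log K+kq_L\log q_L)$ and $H=O(Lkq_L^2\log q_L)$, where $q_L=O(\log^2K)$.

**A reference run.** Fix a policy $\pi$ in either class, and fix its seed. In the *reference run*, all hints and questions are independent and uniform, and the agent is shown the history in which every check is passed. Let $B$ be the set of contexts in which this history is possible. Initially $B=\Phi$. A hint removes $\chi^{-1}(F_z)$ from $B$, a valid name $y$ removes $\chi^{-1}(F_y)$, and an invalid name empties $B$. While $B\neq\emptyset$, the posterior is uniform on $B$. Once $B=\emptyset$, we let the agent play action $0$.

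A sequence of hints and questions is feasible and leads to success in context $\phi$ exactly when $\phi$ belongs to the final set $B_{\rm end}$. In that case, its probability under $\phi$ is its reference probability divided by $\prod_j(1-1/q_j)$. Since $\sum_j1/q_j<1/2$,
$$J^\pi=\frac{\mathbb E|B_{\rm end}|}{K\prod_j(1-1/q_j)}\le\frac{2\,\mathbb E|B_{\rm end}|}{K}.\tag{1}$$
All expectations in this proof refer to the reference run.

**A quarter of the answers are wrong.** Condition on everything before some round, and let $B$ and $B'$ be the sets at its start and end. Call answer $i$ *wrong* if $b_i\ne M(z_i,\rho_i)$. Condition also on $\chi$, on all digits of $z$ other than $z_i$, and on $\rho_1,\dots,\rho_{i-1}$. The pair $(z_i,\rho_i)=(x,\rho)$ remains uniform on $[N]^2$.

The question state depends on $\rho$ but not on $x$. The history before that state, and the posterior at it, depend on $x$ but not on $\rho$. Hence
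$$b_i=\mathbb 1[\langle u_x,v_\rho\rangle>0].$$
For an ensemble, $u_x$ is the weight vector and $v_\rho$ lists the differences between the heads' values for actions $1$ and $0$. For a contextual policy, $u_x=\mu_t^{\otimes k}$ and $v_\rho$ lists the corresponding differences of the critic. If no context remains possible, we take $u_x=0$.

For an ensemble, these vectors have dimension $2^k\le D$. For a contextual policy, every posterior after the hint lies in the span of the indicators of the $W$ sets $B\cap\chi^{-1}(\omega)$, $\omega\in[W]$. These sets do not depend on $x$. The vectors $u_x$ therefore span a space of dimension at most
$$\binom{W+k}{k}\le\big(e(1+q^5)\big)^k\le D,$$
and we may project each $v_\rho$ onto this space.

In both cases, Lemma A.1 shows that answer $i$ is wrong with probability at least $1/4$. The number $X$ of wrong answers in the round thus satisfies $\mathbb EX\ge T/4=q/8$.

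**Wrong answers force distinct names.** Suppose that $B'\ne\emptyset$, so that all names are valid. Let $i<i'$ be stages with wrong answers. Digit $i'$ of $y^{(i)}$ equals $z_{i'}$. Digit $i'$ of $y^{(i')}$ does not, because that name is valid for a wrong answer. The $X$ names are therefore distinct, and by Lemma A.2 their sets cover some $U\subset[W]$ with $|U|\ge XW/(2q)$.

Let $n_\omega=|B\cap\chi^{-1}(\omega)|$. The deviations $n_\omega-|B|/W$ sum to zero, so
$$|B'|\le\sum_{\omega\notin U}n_\omega\le\Big(1-\frac X{2q}\Big)|B|+\frac12\sum_{\omega}\Big|n_\omega-\frac{|B|}W\Big|.$$
The resulting bound on $|B'|$ also holds when $B'=\emptyset$. Pairwise independence gives $\mathrm{Var}(n_\omega)\le|B|/W$. Taking expectations and applying the AM-GM inequality,
$$\mathbb E|B'|\le\frac{15}{16}|B|+\frac12\sqrt{W|B|}\le\frac{31}{32}|B|+2W.$$

**All rounds.** We iterate this inequality, using $q_j<32j^2$:
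$$\mathbb E|B_{\rm end}|\le\Big(\frac{31}{32}\Big)^LK+2k\sum_{j\ge1}\Big(\frac{31}{32}\Big)^{j-1}(32j^2)^5.$$
The first term is at most $1$, and the series converges to an absolute constant. Substituting into (1) proves the theorem. ∎

### A.3 Proof of Proposition 3.2

Let $\Phi'$ contain the $k$ contexts with the largest values of $P_\Phi(\phi)J^{\pi^\star}(\phi)$. These values sum to at least $kJ^\star/K$. Since rewards are nonnegative, any policy that is Bayes-optimal for the prior conditioned on $\Phi'$ earns at least this much. For $k=1$, such a policy can be taken to depend on the state alone, which proves the first claim.

In an eliminative CMDP, such a policy can be written as $\alpha(s_t,U_t)$, where $U_t=\Phi'\cap\operatorname{supp}\mu_t$. Extend $\alpha$ arbitrarily to all pairs, and give action $a$ the score
$$\sum_{\emptyset\ne U\subseteq\Phi'}\lambda^{|U|}\,\mathbb 1[\alpha(s_t,U)=a]\prod_{\phi\in U}\mu_t(\phi).$$
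This is a polynomial of degree at most $k$ in $\mu_t$, so it is the posterior average of a critic of order $k$. Terms with $U\not\subseteq U_t$ vanish. There are finitely many posteriors, so for large $\lambda$ the term $U=U_t$ exceeds the sum of all others whenever $U_t\neq\emptyset$. The greedy action is then $\alpha(s_t,U_t)$. ∎

### A.4 Proof of Theorem 3.3

Let $n=K/2$, and let $x^1,\dots,x^N$ be a maximal subset of $[0,1]^n$ with pairwise Euclidean distances at least $\sqrt{8\epsilon n}$. Balls of this radius around these points cover the cube. Each has volume at most $(16\pi e\epsilon)^{n/2}$, so $N\ge(137\epsilon)^{-K/4}$. It suffices to exclude $d\le N/128$. We may assume that $N\ge128$, and we take $M$ from Lemma A.1 with $D=\lfloor N/128\rfloor$.

Draw $z\in[N]$ and $i\in[n]$ independently and uniformly, and then draw $\sigma\sim\mathrm{Bernoulli}(x^z_i)$. The context is $\phi=(i,\sigma)$, and the prior is its marginal law. The CMDP first displays $z$, drawn from its conditional law given $\phi$. The next state displays only a uniform $\rho\in[N]$. The agent answers with a bit $b$ and then spells an index $y$ in binary. It receives $1-(x^y_i-\sigma)^2$ if $y\in[N]$ and $M(y,\rho)=b$, and $0$ otherwise.

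Given $z$, a valid name $y$ has expected reward
$$1-\frac1n\sum_ix_i^z(1-x_i^z)-\frac1n\|x^y-x^z\|^2.$$
This is maximised at $y=z$, where it is at least $3/4$. A wrong answer forces either an invalid name or $y\ne z$, so it loses at least $8\epsilon$. The question state depends only on $\rho$, and the weights at that state depend only on $z$. By Lemma A.1, the answer is wrong with probability at least $1/4$. Hence $J^\pi\le J^\star-2\epsilon$. ∎

### A.5 Proof of Theorem 4.1

Put $\delta=\epsilon/2$, $\kappa=\delta/K$ and $\beta=2+\epsilon^{-2}$. Write $\Delta(I)$ for the probability simplex on $I\subseteq\Phi$.

**Step 1: discarding unlikely contexts.** Let $\mathcal T$ be the finite tree of histories $h$ with positive probability $P(h)$ under $\pi^\star$. Define the *active set* of $h$ by
$$I_h=\{\phi\in I^-:\mu_h(\phi)>\kappa\,\mu_h(I^-)\},$$
where $I^-$ is the active set of its parent, or $\Phi$ at the root.

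A given context is discarded at most once on each path, and its posterior is then at most $\kappa$. Under $\pi^\star$, the true context is therefore discarded with probability at most $K\kappa=\delta$. It follows that
$$\mathbb E^{\pi^\star}\Big[\sum_tr_t\,\mathbb 1[\phi\in I_{h_t}]\Big]\ge J^\star-\delta.\tag{2}$$

For $I_h\neq\emptyset$, let $y_h\in\Delta(I_h)$ be $\mu_h$ conditioned on $I_h$. Every entry of $y_h$ exceeds $\kappa$. If the next observation has likelihood $\ell(\psi)$ in context $\psi$, then the next active set is
$$I'=\{\psi\in I_h:\ y_h(\psi)\ell(\psi)>\kappa\langle y_h,\ell\rangle\}.\tag{3}$$

**Step 2: a weak side signal.** Suppose for now that the agent starts with a signal $G=(G_\psi)_{\psi\in\Phi}$. Given the true context $\phi$, its entries are independent of each other and of the environment. They have unit-rate Gamma distributions, with shape $\beta-1$ for $G_\phi$ and shape $\beta$ for the others.

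Run $\pi^\star$, which ignores $G$. At history $h$, define $\zeta\in\Delta(I_h)$ by $\zeta_\psi\propto G_\psi/y_h(\psi)$. This vector evolves by
$$\zeta'_\psi\propto\zeta_\psi/\ell(\psi),\qquad\psi\in I'.\tag{4}$$

Write $I=I_h$ and $\nu=|I|\beta-1$, and suppose that $\phi\in I$. Given $(\phi,h)$, the variables $G_\psi/y_h(\psi)$ are independent Gamma variables with rates $y_h(\psi)$, and their shapes sum to $\nu$. Integrating out their sum shows that $\zeta$ has density
$$A_{|I|}\ \frac{\prod_{\psi\in I}y_h(\psi)^\beta\zeta_\psi^{\beta-1}}{y_h(\phi)\,\zeta_\phi}\ \langle y_h,\zeta\rangle^{-\nu},$$
where $A_{|I|}$ depends only on $|I|$ and $\beta$. For $|I|=1$ this is a unit point mass.

The pair $(\phi,h)$ has probability $P(h)\mu_h(I)y_h(\phi)$. On multiplying, the factor $y_h(\phi)$ cancels. On the event $\phi\in I_h$, the joint density of $(\phi,h,\zeta)$ is therefore
$$\Big(A_{|I|}\,\zeta_\phi^{-1}\prod_{\psi\in I}\zeta_\psi^{\beta-1}\Big)\cdot c_h\langle y_h,\zeta\rangle^{-\nu},\qquad c_h=P(h)\mu_h(I)\prod_{\psi\in I}y_h(\psi)^\beta.\tag{5}$$
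The first factor depends on $h$ only through $I$, and the second does not depend on $\phi$.

**Step 3: resampling the history.** Let $\mathcal T(s,I)$ be the set of histories in $\mathcal T$ that end in $s$ and have active set $I$. Consider an agent that stores a pair $(I,\zeta)$, initialised as at the root. In state $s$ it does the following.

1. Draw $\tilde h\in\mathcal T(s,I)$ with probability proportional to $c_{\tilde h}\langle y_{\tilde h},\zeta\rangle^{-\nu}$.
2. Play $a=\pi^\star(\tilde h)$ and observe $o$.
3. Update $(I,\zeta)$ by (3) and (4), using $y_{\tilde h}$.

If $I$ becomes empty, the agent plays the first action from then on. Otherwise the extended history $(\tilde h,a,o)$ belongs to the next set $\mathcal T(s',I')$, so the next draw is well defined.

We claim that at every time $t$, the law of $(\phi,\tilde h_t,\zeta_t)$ restricted to $\{\phi\in I_t\}$ is given by (5). Before the first draw, the root history has this law. By the factorisation in (5), the draw replaces a history by a sample from its conditional law given $(\phi,s,I,\zeta)$, so it preserves the law. Given $(\phi,\tilde h_t,\zeta_t)$, the action, observation and update are then generated exactly as under $\pi^\star$. Since active sets only shrink, the extended history has law (5) at time $t+1$. The claim follows by induction.

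The agent thus collects the same expected reward as $\pi^\star$ whilst the true context is active. By (2), it earns at least $J^\star-\delta$.

We now replace $G$ by a seed with independent $\mathrm{Gamma}(\beta)$ entries. In context $\phi$, the density of the signal relative to this seed is $(\beta-1)/G_\phi$, which has mean $1$ and variance $1/(\beta-2)=\epsilon^2$. The two laws are therefore within total variation distance $\epsilon/2$. Returns lie in $[0,1]$, so the agent now earns at least $J^\star-\epsilon$ with no side information.

**Step 4: polynomial approximations.** In state $s$, the agent's action probabilities are
$$\pi_a(\zeta)=\frac{f_a(\zeta)}{\sum_{a'}f_{a'}(\zeta)},\qquad f_a(\zeta)=\sum_{h\in\mathcal T(s,I):\ \pi^\star(h)=a}c_h\langle y_h,\zeta\rangle^{-\nu}.$$
We will reproduce them exactly.

For $j\ge0$, let $\tau_j=2^{-16-j}\delta/\beta^2$. Partition each simplex $\Delta(I)$ into *level-$j$ cells* according to the integers $\lfloor\zeta_\psi/(\tau_j\kappa)\rfloor$. These partitions are nested and do not depend on $s$. The integers are nonnegative and sum to at most $K/(\tau_j\delta)$. The number of level-$j$ cells, over all $I$, is therefore
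$$n_j\le2^K\binom{\lfloor K/(\tau_j\delta)\rfloor+K}{K}\le\Big(\frac{11}{\tau_j\delta}\Big)^K.$$

Fix a point $\hat\zeta$ in each cell. Since $\langle y_h,\hat\zeta\rangle\ge\kappa$, on a level-$j$ cell we can write $\langle y_h,\zeta\rangle=\langle y_h,\hat\zeta\rangle(1+x)$, where $x$ is affine in $\zeta$ and $|x|\le\tau_j$. Replace $(1+x)^{-\nu}$ by its Taylor polynomial of degree $2K-1$. We have $\nu+2K\le2K\beta$ and $3\beta\tau_j\le1$. The Lagrange remainder therefore bounds the relative error by
$$\frac{(\nu+2K)^{2K}}{(2K)!}\,\tau_j^{2K}\Big(\frac{1+\tau_j}{1-\tau_j}\Big)^{\nu+2K}\le(e\beta\tau_j)^{2K}e^{2K}\le\eta_j:=(8\beta\tau_j)^{2K}.$$

Let $f_a^j$ be the resulting approximation of $f_a$, and put $f^j=\sum_af_a^j$ and $\pi_a^j=f_a^j/f^j$. All the $c_h$ are positive, so $|f^j_a-f_a|\le\eta_jf_a$. As $\eta_j\le1/6$, we obtain $f^j>0$ and $|\pi_a^j-\pi_a|\le3\eta_j\pi_a$. Hence $\pi^j\to\pi$, and
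$$|\pi_a^{j+1}-\pi_a^j|\le6\eta_j\pi_a\le12\eta_j\pi_a^0.\tag{6}$$

**Step 5: removing the approximation error.** Draw a random cell $R$ by giving each level-$(j+1)$ cell probability $12\eta_j$, for every $j\ge0$. With the remaining probability, set $R=\emptyset$. This is possible because
$$\sum_{j\ge0}12\eta_jn_{j+1}\le12\sum_{j\ge0}\big(1408\cdot2^{-16-j}\big)^K<1.$$
Put $\pi^\emptyset=\pi^0$. For a cell $R$ of level $j+1$, put
$$\pi^R_a=\pi_a^0+\mathbb 1[\zeta\in R]\,\frac{\pi_a^{j+1}-\pi_a^j}{12\eta_j}.$$
By (6), $\pi^R$ is a probability vector. Each $\zeta$ lies in exactly one cell of each level, so
$$\mathbb E_R[\pi^R]=\pi^0+\sum_{j\ge0}(\pi^{j+1}-\pi^j)=\pi.$$

Given $R$, divide the simplices into at most $n_0+1$ *pieces*: the cell $R$, and the level-$0$ cells with $R$ removed. On each piece, $\pi_a^R=g_a/\sum_{a'}g_{a'}$, where the $g_a$ are polynomials of degree at most $6K$ that are nonnegative on that piece. The common denominator is $f^0f^jf^{j+1}$ on $R$, and $f^0$ elsewhere.

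Let $(E_a)_{a\in\mathcal A}$ be independent unit exponential variables. The maximiser of $g_a(\zeta)/E_a$ then has law $\pi^R(\zeta)$.

**Step 6: the ensemble.** Draw $R$ and $(E_a)$ independently for each timestep, as part of the seed. Use one head for each pair consisting of a piece and a monomial of degree at most $6K$.

- The head's weight is the value of the monomial at $\zeta_t$ if $\zeta_t$ lies in the piece, and zero otherwise. All weights are zero if $I_t=\emptyset$.
- The head's value at $(s,a)$ is the coefficient of the monomial in $g_a$, divided by $E_a$. It is zero if $\mathcal T(s,I)$ is empty.

The state includes the timestep, so the same head indices can be reused at every step. The greedy action maximises $g_a(\zeta_t)/E_a$, and so has law $\pi(\zeta_t)$ given the past. After acting, the agent uses a fresh seed to draw $\tilde h_t$ from its conditional law given the action. This reproduces the agent of Step 3 exactly.

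It remains to check that the weights satisfy Definition 2.2. Updates (3) and (4) use the new observation only through $\ell$ on $I_t$, and only up to scale. The true posterior $\mu_t$ is positive on $I_t$, because active contexts have positive prior and have had positive likelihood at every step. Thus $\ell\propto\mu_{t+1}/\mu_t$ on $I_t$. By induction, $(I_{t+1},\zeta_{t+1})$ is a function of $h_{t+1}\setminus s_{t+1}$, $\mu_{t+1}$ and the seed.

Finally, $\beta\le3/\epsilon^2$, so the number of heads is at most
$$(n_0+1)\binom{7K}{K}\le\Big(\frac{2^8\cdot11\cdot2^{16}\beta^2}{\delta^2}\Big)^K\le\Big(\frac{64}{\epsilon}\Big)^{6K}.\qquad∎$$

### A.6 Proof of Corollary 4.2

For part 1, Theorem 3.1 with $k=\lceil\log_2(2d)\rceil$ gives the upper bound on the ratio.

For the lower bound, let $m=\min\{K,\lfloor(\log_2d)/48\rfloor\}$. If $m=0$, the ratio $1/K$ from Proposition 3.2 suffices. Otherwise, let $\Phi'$ contain the $m$ contexts with the largest values of $P_\Phi(\phi)(J^{\pi^\star}(\phi)-1/4)$. These values sum to at least $(m/K)(J^\star-1/4)>0$.

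Apply Theorem 4.1 with $\epsilon=1/4$ to the prior conditioned on $\Phi'$. The resulting policy has at most $2^{48m}\le d$ heads. It is an ensemble policy for the original CMDP, since its posterior is $\mu_t$ conditioned on $\Phi'$; we set its weights to zero if $\mu_t(\Phi')=0$. Rewards are nonnegative, so its return is at least
$$\sum_{\phi\in\Phi'}P_\Phi(\phi)\Big(J^{\pi^\star}(\phi)-\frac14\Big)\ge\frac mK\Big(J^\star-\frac14\Big)\ge\frac{m}{2K}J^\star.$$

Part 2 follows from Theorem 4.1 and from Theorem 3.3 applied with $2\lfloor K/2\rfloor$ contexts. ∎
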